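# Multi-Step Meta Federated Learning with Optimal Round and Oracle Complexity at Every Participation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta federated learning (FL) trains a shared model that each of $N$ agents later personalizes by $\nu$ gradient steps. Jamali, Saber and Bae bound the cost of reaching $\mathbb E\|\nabla F\|^2\le\epsilon$ by $O(\epsilon^{-3/2})$ rounds and $O(\epsilon^{-3})$ oracle calls per agent, assuming noise with bounded fourth moments. We determine the optimal rates for every $\nu\ge1$ and every number $S$ of participants per round. Under bounded variance, one algorithm uses $O(\epsilon^{-1}(1+\min\{\sqrt N,\epsilon^{-1/2}\}/S))$ rounds and $O(\epsilon^{-2})$ oracle calls in total. If gradients and Hessians have only moments of orders $p\in(1,2]$ and $q\in[1,p]$, the same number of rounds suffices, with $O(\epsilon^{-1-s_*/2})$ calls, where $s_*=\min\{q/(q-1),2p/(p-1)\}$. We prove matching lower bounds for all randomized protocols with oracle access, even with unlimited message sizes. No logarithmic factors are lost.

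## 1. Introduction

In federated learning (FL), $N$ agents fit a model through a server while keeping their data local [2]. Agent $i$ has an expected loss $f_i(w)=\mathbb E_\xi\,\ell_i(w;\xi)$ on $\mathbb R^d$, and the classical goal is to minimize the average of these losses.

A single model can serve heterogeneous agents poorly. Building on model-agnostic meta learning (MAML) [3], Fallah et al. [4] therefore score a model by its loss after one local gradient step. Jamali, Saber and Bae [1] allow any number $\nu$ of steps:

$$
F(w)=\frac1N\sum_{i=1}^N F_i(w),\qquad F_i(w)=f_i(u_\nu),\qquad u_0=w,\quad u_{l+1}=u_l-\alpha\nabla f_i(u_l). \tag{1}
$$

Their main theorem concerns federated averaging applied to the $F_i$. It gives $\mathbb E\|\nabla F\|^2\le\epsilon$ after $O(\epsilon^{-3/2})$ rounds, each with $O(\epsilon^{-1/2})$ local updates on batches of size $O(\epsilon^{-1})$. The theorem is stated for any number $S$ of participants per round, but it can fail when $S<N$ (Remark 2).

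Several other works address this problem. Ji et al. [5] analyze centralized multi-step MAML. For $\nu=1$, Wang et al. [6] reduce the sample cost using memory. They also point out a problem in the treatment of agent sampling in [4]. Wu et al. [7] obtain faster rates for federated conditional stochastic optimization, which covers $\nu=1$, under full participation and additional smoothness of the samples. A recent extension to reinforcement learning [8] again uses $O(\epsilon^{-3/2})$ rounds. For ordinary FL, upper and lower bounds under partial participation appear in [9].

This paper settles the dependence on $\epsilon$, $N$ and $S$ for problem (1). The table compares the rates for noise of finite variance, with all other parameters fixed.

| Method | Setting | Rounds | Total oracle calls |
|---|---|---|---|
| [1] | any $\nu$, $S=N$, fourth moments | $\epsilon^{-3/2}$ | $N\epsilon^{-3}$ |
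| [6] | $\nu=1$, $S=N$ | $\epsilon^{-3/2}$ | $N\epsilon^{-5/2}$ |
| [6] | $\nu=1$, sampled agents | $\epsilon^{-2}$ | $\epsilon^{-3}$ |
| [7] | $\nu=1$, $S=N$, smoother samples | $\epsilon^{-1}$ | $\epsilon^{-5/2}$ |
| **Theorems 1 and 2 (tight)** | any $\nu$, any $S$ | $\epsilon^{-1}\big(1+\min\{\sqrt N,\epsilon^{-1/2}\}/S\big)$ | $\epsilon^{-2}$ |

We also obtain tight rates for noise of infinite variance.

With exact meta-gradients, our round count is the one familiar from SARAH and SPIDER [10, 11]. Supplying those methods with accurate estimates from every participant, however, multiplies the oracle cost by $\min\{\sqrt N,\epsilon^{-1/2}\}$. We avoid this by combining nested and tree-based variance reduction [12, 13], multilevel Monte Carlo [14, 15], a SAGA table [16] and robust means [17].

The lower bounds borrow chains from [18], rare informative samples from [19], and the idea of spreading a hidden direction over many components from [20]. Those results do not apply directly, since a hard $F$ must be produced by fine-tuning losses that have Lipschitz Hessians. We construct such losses from a binary tree of links of different lengths.

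## 2. Meta FL under Partial Participation

In each round, a fresh uniformly random set of $S$ agents receives messages from the server, computes, and replies. An *oracle call* evaluates the gradient, or a Hessian-vector product, of one sample loss at one point. We write $K$ for the number of rounds and $Q$ for the number of calls summed over all agents.

### 2.1 Estimating the Meta-Gradients

By the chain rule, $\nabla F_i(w)=d_0$, where

$$
d_\nu=\nabla f_i(u_\nu),\qquad d_l=\big(I-\alpha\nabla^2f_i(u_l)\big)d_{l+1}. \tag{2}
$$

For a random vector $X$, define the robust mean $\mathrm{RM}_D[X]$ as follows. Form three averages of $D$ fresh copies each, and return a member of the closest pair. Let $\Pi_l$ be the projection onto the centered ball of radius $B(1+\alpha L)^{\nu-l}$. The constants used in this section are defined in Section 3.

> **Algorithm 1: local estimate $\widehat G_i(w,\delta)$**
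>
> 1. Set $D=\lceil(C_0\sigma_F/\delta)^s\rceil$ and $\tilde u_0=w$.
> 2. For $l=0,\dots,\nu-1$, set $\tilde u_{l+1}=\tilde u_l-\alpha\,\mathrm{RM}_D[\nabla\ell_i(\tilde u_l;\xi)]$.
> 3. Set $\tilde d_\nu=\Pi_\nu\big(\mathrm{RM}_D[\nabla\ell_i(\tilde u_\nu;\xi)]\big)$.
> 4. For $l=\nu-1,\dots,0$, set $\tilde d_l=\Pi_l\big(\tilde d_{l+1}-\alpha\,\mathrm{RM}_D[\nabla^2\ell_i(\tilde u_l;\xi)\tilde d_{l+1}]\big)$.
> 5. Return $\tilde d_0$.

This estimate is biased, so averaging many crude copies does not make it accurate. Instead, we let a few agents measure the bias of the others. A *list* is a sequence of independent uniformly random agents. For a list $I=(i_1,\dots,i_{2^n})$, put $\delta_l=2^{l/2}\delta/(3n+3)$ and

$$
\mathrm{Avg}(I,w,\delta)=\frac1{2^n}\sum_{a\le2^n}\widehat G_{i_a}(w,\delta_n)+\sum_{l=0}^{n-1}\frac1{2^l}\sum_{a\le2^l}\Big(\widehat G_{i_a}(w,\delta_l)-\widehat G_{i_a}(w,\delta_{l+1})\Big). \tag{3}
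$$

Every run of Algorithm 1 uses fresh samples.

**Remark 1.** A list of length $m$ can be served in $\lceil m/S\rceil$ rounds. In each round, the server draws $S$ independent uniform labels and maps the distinct ones to that round's participants by a uniformly random injection. The resulting agents are again independent and uniform.

### 2.2 The Meta FL Algorithm

Given $\epsilon$, set

$$
\delta=\sqrt{\epsilon/306},\qquad M=\min\{N,\lceil\gamma_F^2/\delta^2\rceil\},\qquad J=\lceil\log_4M\rceil,\qquad E=2^J,\qquad T=E\Big\lceil\frac{L_F\Delta}{E\delta^2}\Big\rceil .
$$

For $0\le j<J$, let $\omega_j=\min\{j+1,J-j\}^{-2}$, and let $m_j$ be the least power of two that is at least $4^j/\omega_j^2$. Note that $\sum_j\omega_j\le4$.

> **Algorithm 2: server**
>
> Set $c_1=\dots=c_N=0$. For $t=0,\dots,T-1$:
>
> 1. If $E$ divides $t$:
>    - If $M=N$, draw a list of length $N$, or of length $\lceil G^2/\delta^2\rceil$ when $t=0$. For each distinct agent $i$ in it, set $c_i=\widehat G_i(w_t,\sqrt N\delta)$.
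>    - Draw a new list $I$ of length $E^2$ and set $g_t=\mathrm{Avg}(I,w_t,\delta)-E^{-2}\sum_{i\in I}c_i+N^{-1}\sum_{i=1}^Nc_i$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $t$, and let $t^-=t-2^j$. Draw a list $I$ of length $m_j$ and set $g_t=g_{t^-}+\mathrm{Avg}(I,w_t,\omega_j\delta)-\mathrm{Avg}(I,w_{t^-},\omega_j\delta)$.
> 3. Set $w_{t+1}=w_t-g_t/(9L_F)$.

Agents keep no state between rounds. A participant receives at most two models and returns one vector. Communication is dominated by the levels $j$ near $J$, and the noise-dependent computation by the levels near $0$. This is why $\omega_j$ is large at both ends.

## 3. Convergence Analysis

We use the same criterion as [1].

**Definition 1.** A random point $\hat w$ is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) if $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon$.

### 3.1 Assumptions

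All constants below are positive, and matrix norms are operator norms.

**Assumption 1.** Each $f_i$ is bounded below, and $F(w_0)-\inf F\le\Delta$.

**Assumption 2.** Each $f_i$ is $C^2$, with $\|\nabla f_i\|\le B$ and $\|\nabla^2f_i\|\le L$.

**Assumption 3.** Each $\nabla^2f_i$ is $\rho$-Lipschitz.

The next assumption weakens the second- and fourth-moment conditions of [1].

**Assumption 4.** The sample losses are $C^2$, with unbiased gradients and Hessians. For some $p\in(1,2]$ and $q\in[1,p]$, and for all $i$ and $w$,

$$
\mathbb E\|\nabla\ell_i(w;\xi)-\nabla f_i(w)\|^p\le\sigma_G^p,\qquad \mathbb E\|\nabla^2\ell_i(w;\xi)-\nabla^2f_i(w)\|^q\le\sigma_H^q .
$$

Write $p'=p/(p-1)$ and $q'=q/(q-1)\in[p',\infty]$. In this section we take $q>1$ and $(s,\bar\sigma)=(q',\sigma_H)$. Section 4 gives a second choice, which also covers $q=1$. With $\Theta=(1+\alpha L)^\nu$, define

$$
G=\Theta B,\qquad L_F=\Theta^2(L+\alpha\nu\rho B),\qquad \sigma_F=\Theta^2(1+\alpha^2\nu^2\rho B)\sigma_G+\Theta\alpha\nu B\bar\sigma .
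$$

Let $\gamma_F\in(0,G]$ satisfy $\frac1N\sum_i\|\nabla F_i-\nabla F\|^2\le\gamma_F^2$ everywhere. By Lemma 1, $\gamma_F=G$ is always valid, so no similarity assumption is needed. In the upper bounds, $C_0$ and $C$ depend only on $p$ and $q$.

### 3.2 Auxiliary Lemmas

The first lemma is a simplified form of the smoothness bound in [1].

**Lemma 1.** Each $F_i$ is $L_F$-smooth, and $\|\nabla F_i\|\le G$.

*Proof.* See Appendix A.

The next two lemmas give the cost of accuracy for one agent and for a list.

**Lemma 2.** For a suitable $C_0$, we have $\mathbb E\|\widehat G_i(w,\delta)-\nabla F_i(w)\|^2\le\delta^2$. Algorithm 1 makes at most $C\nu(1+(\sigma_F/\delta)^s)$ calls.

*Proof.* See Appendix B.

**Lemma 3.** For fixed $w$ and a list $I$ of length $2^n$,

$$
\mathbb E\Big\|\mathrm{Avg}(I,w,\delta)-2^{-n}\sum_{i\in I}\nabla F_i(w)\Big\|^2\le\delta^2 .
$$

Computing (3) takes at most $C\nu\big(2^n+(n+1)^{s+1}(\sigma_F/\delta)^s\big)$ calls.

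*Proof.* See Appendix C.

### 3.3 Convergence Result

**Theorem 1.** Let Assumptions 1–4 hold. Let $\alpha>0$, $\nu\ge1$, $1\le S\le N$ and $\sqrt\epsilon\le\min\{G,L_F\Delta/G\}$. Then Algorithm 2 satisfies

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\epsilon,
$$

so a uniformly chosen iterate is an $\epsilon$-FOSP. On every run,

$$
K\le C\left[\frac{L_F\Delta}{\epsilon}\left(1+\frac{\min\{\sqrt N,\gamma_F/\sqrt\epsilon\}}{S}\right)+\frac{G^2}{S\epsilon}\right],
$$

$$
Q\le C\nu\,\frac{L_F\Delta}{\epsilon}\left[1+\min\Big\{\sqrt N,\frac{\gamma_F}{\sqrt\epsilon}\Big\}+\Big(\frac{\sigma_F^2}{\epsilon}\Big)^{s/2}\right].
$$

*Proof.* See Appendix D.

Under the assumptions of [1] we have $s=2$, so $Q=O(\epsilon^{-2})$ uniformly in $N$ and $S$. Moreover, $K=O(\epsilon^{-1})$ once $S\ge\min\{\sqrt N,\epsilon^{-1/2}\}$. If $\alpha\nu L\le1$, then $\Theta\le e$ and nothing grows exponentially in $\nu$. The variance and similarity constants of [1] contain factors $2^\nu$ even in that regime.

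**Remark 2 (federated averaging with $S<N$).** Take $d=1$, $N=2$, $S=1$, $\alpha<1$, $w_0=\frac12$ and no noise. Let $f_\pm(w)=\frac12(w\mp\frac12)^2$ on $[-\frac12,\frac12]$, extended to satisfy Assumptions 1–3. On this interval $F'(w)=cw$, where $c=(1-\alpha)^{2\nu}$.

A round of the algorithm of [1], with $\tau$ local updates of stepsize $\beta$, maps $w$ to $(1-a)w\pm a/2$. Here $a=1-(1-\beta c)^\tau$ and the sign is uniform. Hence $\mathbb Ew_k^2\ge a/8$ for all $k$, and every intermediate iterate has second moment at least $(1-a)^2a/8$.

For $\beta\asymp\epsilon$, $\tau\asymp\epsilon^{-1/2}$ and $K\asymp\epsilon^{-3/2}$, the average squared gradient is therefore $\Omega(\sqrt\epsilon)$. The bound stated in [1] is $O(\epsilon)$. Theorem 1 does attain $O(\epsilon^{-3/2})$ rounds with $S=1$, for any $N$.

## 4. Hessian-Free Approximations

Hessians enter only in step 4 of Algorithm 1. As in [21, 1], they can be replaced by differences of gradients. By linearity it suffices to estimate $\nabla^2f_i(u)v$ for a unit vector $v$.

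The first estimate uses the same sample at both points, and requires $q>1$:

$$
\mathrm{RM}_D\Big[\frac{\nabla\ell_i(u+hv;\xi)-\nabla\ell_i(u;\xi)}h\Big],\qquad h=\frac{\sigma_H}\rho D^{-1/q'}. \tag{4}
$$

The second estimates the two gradients separately, and needs no bound on the Hessian noise:

$$
\frac{\mathrm{RM}_D[\nabla\ell_i(u+hv;\xi)]-\mathrm{RM}_D[\nabla\ell_i(u;\xi)]}h,\qquad h=\sqrt{\sigma_G/\rho}\;D^{-1/(2p')}. \tag{5}
$$

**Lemma 4.** Lemmas 2 and 3 and Theorem 1 hold for (4) with $(s,\bar\sigma)=(q',\sigma_H)$. They hold for (5) with $(s,\bar\sigma)=(2p',\sqrt{\rho\sigma_G})$.

*Proof.* See Appendix B.

The better of the two estimates thus gives $Q=O(\epsilon^{-1-s_*/2})$ using gradients alone, where $s_*=\min\{q',2p'\}$.

## 5. Lower Bounds

We now allow a much larger class of protocols. They may use any randomness and memory, choose the $S$ participants adaptively, and send messages of any size. A call returns the value and all derivatives of a sample loss. Samples may be reused, but are accessible only through calls. Agents make calls only while participating, and they do not see one another's answers within a round. The server produces the output.

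**Theorem 2.** Fix $\alpha>0$, $\nu\ge1$ and all constants in Assumptions 1–4. There are $c,\epsilon_0>0$, depending only on these, with the following property. Let $\epsilon\le\epsilon_0$, $N\ge3$ and $1\le S\le N$. Let $K,Q$ be positive integers such that

$$
K\le\frac c\epsilon\left(1+\frac{\min\{\sqrt N,\epsilon^{-1/2}\}}S\right)\qquad\text{or}\qquad Q\le c\,\epsilon^{-1-s_*/2}.
$$

Then, in some dimension $d=O(\epsilon^{-2}\log(NQ))$, every protocol with at most $K$ rounds and $Q$ calls fails to output an $\epsilon$-FOSP on some instance satisfying Assumptions 1–4.

The instances for the round bound are noiseless. When $p=q=2$, the instances for the oracle bound have uniformly bounded noise.

*Proof.* See Appendices E and F.

The derivatives and the noise in these instances can be made smaller than any prescribed constant. So the theorem with $s_*=2$ also holds under the fourth-moment and similarity assumptions of [1], for any positive constants in them. In particular, fourth moments do not improve the rates.

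## 6. Conclusion

For every number of fine-tuning steps, one algorithm attains both the optimal number of rounds and the optimal number of oracle calls. More participants reduce the order of the round count until $S\asymp\min\{\sqrt N,\epsilon^{-1/2}\}$. Heavy tails increase computation but not the number of rounds.

Optimality here concerns $\epsilon$, $N$ and $S$, in the worst case over the dimension. We do not claim optimal dependence on $\nu$ or on the smoothness constants. If the Hessian noise has a higher moment than the gradient noise and $p<2$, Theorem 1 applies with $q=p$, but its oracle bound may be improvable.

## Appendix A. Proof of Lemma 1

Let $a=1+\alpha L$. By (2), $\|d_l\|\le Ba^{\nu-l}$, so $\|\nabla F_i\|\le G$.

Use primes for the sequences started at another point $w'$. Then $\|u_l-u_l'\|\le a^l\|w-w'\|$ and $\|d_\nu-d_\nu'\|\le L\Theta\|w-w'\|$. Moreover,

$$
\|d_l-d_l'\|\le a\|d_{l+1}-d_{l+1}'\|+\alpha\rho Ba^{\nu-1}\|w-w'\|.
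$$

Unrolling gives $\|d_0-d_0'\|\le L_F\|w-w'\|$. ∎

## Appendix B. Proofs of Lemmas 2 and 4

Write $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$.

**Robust means.** Suppose $\|X-\mathbb EX\|_{L^r}\le\sigma$ with $r\in(1,2]$. For independent centered copies $Y_a$, symmetrization and Jensen's inequality give

$$
\mathbb E\Big\|\sum_{a\le D}Y_a\Big\|^r\le2^r\,\mathbb E\Big(\sum_{a\le D}\|Y_a\|^2\Big)^{r/2}\le2^rD\sigma^r .
$$

Each of the three averages therefore has $L^r$ error at most $e_0=2\sigma D^{-(r-1)/r}$.

Suppose two averages lie within $t$ of $\mathbb EX$. The closest pair has distance at most $2t$ and contains one of these two, so the output lies within $3t$ of $\mathbb EX$. Thus the error exceeds $3t$ with probability at most $3(e_0/t)^{2r}$. Since $2r>2$, integration gives

$$
\|\mathrm{RM}_D[X]-\mathbb EX\|_{L^2}\le C_r\,\sigma D^{-(r-1)/r}. \tag{6}
$$

**Proof of Lemma 2.** Condition on the past and use (6) together with $s\ge p'$. Each gradient estimate has $L^2$ error at most $e_G=C\sigma_GD^{-1/s}$. Each estimated product of a Hessian with a vector $v$ has $L^2$ error at most $e_H\|v\|$, where $e_H=C\bar\sigma D^{-1/s}$.

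Let $a=1+\alpha L$, $x_l=\|\tilde u_l-u_l\|_{L^2}$ and $y_l=\|\tilde d_l-d_l\|_{L^2}$. The projection $\Pi_l$ is nonexpansive and fixes $d_l$. Both $d_{l+1}$ and $\tilde d_{l+1}$ have norm at most $Ba^{\nu-l-1}$. Hence

$$
x_{l+1}\le ax_l+\alpha e_G,\qquad y_\nu\le e_G+Lx_\nu,\qquad y_l\le ay_{l+1}+\alpha Ba^{\nu-l-1}(\rho x_l+e_H). \tag{7}
$$

The first inequality gives $x_l\le(a^l-1)e_G/L\le\alpha\nu\Theta e_G$, and then $y_\nu\le\Theta e_G$. Unrolling the last gives

$$
y_0\le\Theta^2e_G+\alpha\nu B\Theta(\rho\alpha\nu\Theta e_G+e_H)\le C\sigma_FD^{-1/s}.
$$

This is at most $\delta$ when $C_0\ge C$. The number of calls is $3(2\nu+1)D$. ∎

**Proof of Lemma 4.** The exact difference quotient of $\nabla f_i$ is within $\rho h/2$ of $\nabla^2f_i(u)v$.

In (4), the centered quotient equals $\int_0^1(\nabla^2\ell_i-\nabla^2f_i)(u+thv)\,v\,dt$. Its $L^q$ norm is at most $\sigma_H$. By (6), the total $L^2$ error is at most $C\sigma_HD^{-1/q'}$.

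In (5), the total $L^2$ error is at most

$$
\rho h/2+C\sigma_GD^{-1/p'}/h\le C\sqrt{\rho\sigma_G}\,D^{-1/(2p')}.
$$

In both cases the proof of Lemma 2 applies with the stated $(s,\bar\sigma)$ and at most twice as many calls. Lemma 3 and Theorem 1 use Algorithm 1 only through Lemma 2, the boundedness of its output, and $s\ge2$. ∎

## Appendix C. Proof of Lemma 3

For a uniform agent $i$, the error $\widehat G_i(w,\delta_l)-\nabla F_i(w)$ has second moment at most $\delta_l^2$. Denote its mean by $b_l$.

Subtracting $2^{-n}\sum_{i\in I}\nabla F_i(w)$ from (3) leaves a signed sum of $2n+1$ averages of such errors. Their means add up to

$$
b_n+\sum_{l<n}(b_l-b_{l+1})=b_0,
$$

and $\|b_0\|\le\delta_0$. Within each average the terms are independent. After centering, $n+1$ of the averages have $L^2$ norm at most $\delta_0$, and the other $n$ have $L^2$ norm at most $\sqrt2\delta_0$. The total error is at most $(2+n+\sqrt2n)\delta_0\le\delta$.

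Accuracy $\delta_l$ is requested at most $2^{l+1}$ times. By Lemma 2, the number of calls is at most

$$
C\nu\sum_{l=0}^n2^l\big(1+2^{-ls/2}(\sigma_F/\delta_0)^s\big).
$$

Since $s\ge2$, the stated bound follows. ∎

## Appendix D. Proof of Theorem 1

For a random sequence $X=(X_t)_{t<T}$, define the norm $|X|_*=(\sum_t\mathbb E\|X_t\|^2)^{1/2}$. Put

$$
\mathcal D=|(w_{t+1}-w_t)_t|_*,\qquad \mathcal E=|(g_t-\nabla F(w_t))_t|_* .
$$

Both are finite because all local estimates are bounded. Unrolling step 2 writes the error of $g_t$ as the error at the last multiple of $E$, plus at most one increment error from each level $j$.

**Increments.** Suppose the increment at time $t$ has level $j$. Its list is independent of the past. By Lemmas 1 and 3, its $L^2$ error as an estimate of $\nabla F(w_t)-\nabla F(w_{t^-})$ is at most

$$
L_F\|w_t-w_{t^-}\|_{L^2}/\sqrt{m_j}+2\omega_j\delta .
$$

This error appears exactly at the times in $[t,t+2^j)$. Also,

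$$
\|w_t-w_{t^-}\|^2\le2^j\sum_{t^-\le k<t}\|w_{k+1}-w_k\|^2 .
$$

For fixed $j$, the intervals $[t^-,t+2^j)$ are disjoint. Since $m_j\ge4^j/\omega_j^2$, level $j$ contributes at most $\omega_j(L_F\mathcal D+2\delta\sqrt T)$ to $\mathcal E$. All levels together contribute at most $4L_F\mathcal D+8\delta\sqrt T$.

**Multiples of $E$.** The error from Lemma 3 contributes at most $\delta\sqrt T$. It remains to bound the error from sampling the list.

If $M<N$, then all $c_i$ are zero. The sampling variance is then at most $\gamma_F^2/E^2\le\delta^2$.

If $M=N$, let $\Phi_k=\frac1N\sum_i\mathbb E\|c_i-\nabla F_i(w_{kE})\|^2$, measured after the table is refreshed at time $kE$. The sampling variance at that time is at most $\Phi_k/E^2$.

The first refresh misses a given agent with probability at most $e^{-G^2/(N\delta^2)}\le N\delta^2/G^2$. Hence $\Phi_0\le2N\delta^2$. Each later refresh misses it with probability at most $1/e$, independently of the past. Since $2/e\le3/4$,

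$$
\Phi_k\le N\delta^2+\tfrac34\Phi_{k-1}+\tfrac34L_F^2\,\mathbb E\|w_{kE}-w_{(k-1)E}\|^2 .
$$

Summing gives $\sum_k\Phi_k\le8N\delta^2T/E+3L_F^2E\mathcal D^2$. Each of these errors persists for $E$ steps, and $N\le E^2$. So their squared contribution is at most $8\delta^2T+3L_F^2\mathcal D^2$.

In both cases, the multiples of $E$ contribute at most $2L_F\mathcal D+4\delta\sqrt T$. Therefore

$$
\mathcal E^2\le(6L_F\mathcal D+12\delta\sqrt T)^2\le72L_F^2\mathcal D^2+288\delta^2T. \tag{8}
$$

**Descent.** With $\beta=1/(9L_F)$, smoothness gives

$$
F(w_{t+1})\le F(w_t)-\frac\beta2\|\nabla F(w_t)\|^2+\frac\beta2\|g_t-\nabla F(w_t)\|^2-\Big(\frac1{2\beta}-\frac{L_F}2\Big)\|w_{t+1}-w_t\|^2 .
$$

Sum over $t$, and use (8) and $T\ge L_F\Delta/\delta^2$:

$$
\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le18L_F\Delta+\mathcal E^2-72L_F^2\mathcal D^2\le306\,\delta^2T=\epsilon T .
$$

**Rounds.** The condition on $\epsilon$ gives $E\le3G/\delta\le3L_F\Delta/\delta^2$, so $T\le4L_F\Delta/\delta^2$. Level $j$ occurs $T2^{-j-1}$ times, and

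$$
\sum_{j<J}2^{-j-1}m_j\le\sum_{j<J}2^j(J-j)^4\le CE .
$$

The lists in step 1 have total length at most $2TE+\lceil G^2/\delta^2\rceil$. There are at most $2T$ lists in all. Remark 1 therefore gives

$$
K\le C\big(T+TE/S+G^2/(S\delta^2)\big).
$$

The bound on $K$ follows from $E\le2+2\min\{\sqrt N,\gamma_F/\delta\}$.

**Calls.** We have $\omega_j\ge(j+1)^{-2}$ and $\log_2(2m_j)\le C(j+1)$. By Lemma 3, step 2 costs at most

$$
C\nu T\Big(E+(\sigma_F/\delta)^s\sum_{j\ge0}2^{-j}(j+1)^{3s+1}\Big)
$$

calls in total, and the series converges.

Each of the $T/E$ averages in step 1 costs at most $C\nu(E^2+(J+1)^{s+1}(\sigma_F/\delta)^s)$. Each refresh involves at most $N\le E^2$ distinct agents, and costs at most $C\nu(N+N^{1-s/2}(\sigma_F/\delta)^s)$. Altogether, $Q\le C\nu T(E+(\sigma_F/\delta)^s)$. ∎

## Appendix E. An Intermediate Construction

From here on, $C$ denotes absolute constants. Higher derivatives carry the multilinear operator norm.

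Take a complete binary tree of height $h$. Order its nodes in post-order: left subtree, right subtree, root. Each node $v$ has a variable $x_v\in\mathbb R^{nm}$ and a unit vector $e_v\in\mathbb R^{nm}$. For a node of height $k$, put

$$
r_k=2^{2k/3},\qquad \pi(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad t_v=\langle e_v,\pi(x_v/r_k)\rangle\in(-1,1).
$$

Fix smooth nondecreasing *gates* $\phi,\psi,\chi:\mathbb R\to[0,1]$ that vanish on $(-\infty,\frac34]$ and satisfy:

- $\phi=0$ on $(-\infty,0.8]$ and $\phi=1$ on $[0.9,\infty)$;
- $\psi=1$ on $[0.8,\infty)$;
- $\chi'\ge1$ on $[0.8,0.9]$.

Let $A_0=2$ and $A_k=2A_{k-1}+3r_k$, so that $A_k\le C2^k$.

Each leaf $v$ also has a *signal* $y_v\in\mathbb R^{nm}$. For a leaf, set $V_v=U_v=1+\langle y_v,\pi(x_v)\rangle$. For a node $v$ of height $k\ge1$ with left child $v'$ and right child $v''$, set

$$
\begin{aligned}
U_v&=A_{k-1}\phi(t_{v'})+r_k\chi(t_{v'})+r_k\psi(t_{v''})(1+t_v),\\
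V_v&=U_v+(1-\phi(t_{v'}))V_{v'}+\phi(t_{v'})V_{v''}.
\end{aligned} \tag{9}
$$

Let $V^y$ be the function at the root. Expanding (9) gives $V^y=\sum_{k=0}^hW_k$, where $W_k$ collects the weighted terms $U_v$ of height $k$. Only $W_0$ depends on $y$, and it does so affinely. We write $V$ for $V^y$ when $y_v=e_v$ at every leaf.

**Lemma 5.** For $0\le j\le3$ and $k\ge1$, we have $\|\nabla^jW_k\|\le C2^kr_k^{-j}$. Suppose the signals, possibly random, satisfy $\|y_v\|_{L^r}\le Y$ for some $Y\ge1$ and $r\in[1,\infty]$. Then $\|\nabla^jW_0(x)\|_{L^r}\le CY$ for every $x$.

*Proof.* The map $\pi$ and its first three derivatives are bounded independently of the dimension. So the stated bounds hold for each individual $U_v$ of height $k$.

Let $M_{l,j}$ be the supremum, over $x$ and over nodes $v$ of height $l\ge k$, of the norm of the $j$th derivative of the height-$k$ part of $V_v$. When $k=0$, use the $L^r$ norm. The weights in (9) form a convex combination and do not depend on $y$. Leibniz's rule gives, for $l>k$,

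$$
M_{l,j}\le M_{l-1,j}+C\sum_{i<j}r_l^{\,i-j}M_{l-1,i}.
$$

For $i<j$ we have $\sum_{l>k}r_l^{\,i-j}\le Cr_k^{\,i-j}$. Induction on $j$ finishes the proof. ∎

**Lemma 6.** Let $\hat\mu_0,\dots,\hat\mu_h\in[\frac1{600},\frac1{100}]$. If $t_{\rm root}\le0.8$, then some node $u$, of height $k$, satisfies

$$
\|\nabla_{x_u}V(x)-\hat\mu_kx_u/r_k\|\ge1/800 .
$$

*Proof.* View $V_v$ as a function of independent variables $t_u\in[-1,1]$. By induction, $0\le V_v\le A_k$ for $v$ of height $k$, and $V_v$ is nondecreasing in every variable. Indeed, the coefficient of $\phi(t_{v'})$ in (9) is $A_{k-1}-V_{v'}+V_{v''}\ge0$.

We claim that if $t_v\le0.8$, then some $u$ in the subtree of $v$ has $t_u\le0.9$ and $\partial V_v/\partial t_u\ge r_{\mathrm{height}(u)}$. For a leaf, take $u=v$. Otherwise there are four cases:

- If $t_{v'}\le0.8$, then $V_{v'}$ has weight one. Apply induction to $v'$.
- If $0.8<t_{v'}\le0.9$, take $u=v'$ and use the $\chi$ term.
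- If $t_{v'}>0.9$ and $t_{v''}\le0.8$, then $V_{v''}$ has weight one. Apply induction to $v''$.
- If $t_{v'}>0.9$ and $t_{v''}>0.8$, take $u=v$ and use $\psi(t_{v''})=1$.

All other contributions to the derivative are nonnegative, which proves the claim.

Apply the claim at the root. For the resulting node $u$, abbreviate $e=e_u$, $t=t_u$, $\mu=\hat\mu_k$, $\pi=\pi(x_u/r_k)$ and $\sigma=(1+\|x_u/r_k\|^2)^{1/2}$. The vector in the statement equals

$$
\mathbf v=a(e-t\pi)-\mu\sigma\pi\qquad\text{for some }a\ge1/\sigma .
$$

In particular, $\langle e,\mathbf v\rangle=a(1-t^2)-\mu\sigma t$.

- If $t\le-0.9$, then $\langle e,\mathbf v\rangle\ge0.9\mu\ge1/800$.
- If $|t|\le0.9$ and $\sigma\le4$, then $\langle e,\mathbf v\rangle\ge0.19/4-0.036\ge1/800$.
- If $|t|\le0.9$ and $\sigma>4$, then $\|\pi\|^2\ge15/16$. The component of $e$ orthogonal to $\pi$ has norm at least $1/3$, so $\|\mathbf v\|\ge a/3$. Also $\|e-t\pi\|\le1$ and $\sigma\|\pi\|\ge3$, so $\|\mathbf v\|\ge3\mu-a$. Together these give $\|\mathbf v\|\ge3\mu/4\ge1/800$. ∎

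For a leaf $v$, call $x$ *$v$-tame* if $t_u<3/4$ for all nodes $u\ge v$. The *$v$-truncation* of $W_k$ replaces by zero every gate evaluated at some $t_u$ with $u\ge v$.

**Lemma 7.** Near a $v$-tame point, each $W_k$ equals its $v$-truncation. The truncation involves only the vectors $e_u$ with $u<v$ and the signals $y_u$ with $u\le v$.

*Proof.* The first statement holds because the gates vanish below $3/4$.

For an internal node $u>v$, the only occurrence of $t_u$ outside a gate is multiplied by $\psi(t_{u''})$. The right child $u''$ immediately precedes $u$, so $u''\ge v$ and this factor is set to zero.

For a leaf $u>v$, let $v_1$ be the left child of the lowest common ancestor of $v$ and $u$. Then $v_1\ge v$. The weight of $U_u$ contains the factor $\phi(t_{v_1})$, which is set to zero. ∎

## Appendix F. Proof of Theorem 2

We first build losses whose meta objective contains $-V$. We then show that a protocol must discover the leaves in order.

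### F.1 The Losses

Choose $b>0$ small in terms of the fixed constants, with $12\alpha\nu b\le1/4$. Put $Z=\alpha b/10$. Then choose $\kappa\in(0,b]$ small in terms of $b$ and the fixed constants, with $\alpha\kappa\le1/2$. Finally choose $\epsilon_0$. Below, $c'$, $C'$ and $\asymp$ may depend on the fixed constants and on $b$ and $\kappa$, but not on $\epsilon,N,S,n,m$.

A fraction $\eta\in[\frac13,\frac23]$ of the agents will be called *informed*. Given a parameter $\Gamma\ge1$, set

$$
g=1600\sqrt\epsilon,\qquad \lambda=\frac{g\Gamma}{\eta\alpha b\kappa},\qquad h=\Big\lfloor\log_2\frac{\Gamma Z^2}{\lambda^2}\Big\rfloor,\qquad Z_k=\min\{\lambda r_k,Z\}.
$$

We require $\Gamma^2\le c'/\epsilon$, with $c'$ small enough that $\lambda\le Z$. Then $2^h\asymp1/(\Gamma\epsilon)$, and $h\ge1$ for small $\epsilon$. The model is $w=(x,z)$ with $z\in\mathbb R$, and $w_0=0$.

**Informed agents.** Fix a smooth $\zeta$ with $\zeta(z)=z$ on $[-1,1]$ and $\zeta=0$ outside $[-2,2]$. Fix a smooth convex $H$ that is constant on $(-\infty,-2]$ and equals $z$ on $[-1,\infty)$. An informed agent with signals $y$ has the loss

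$$
bH(z)+P^y(x,z),\qquad P^y(x,z)=\frac{\kappa\lambda^2}\Gamma\sum_{k=0}^hZ_k\,\zeta(z/Z_k)\,W_k(x/\lambda). \tag{10}
$$

For the expected losses we require that $\|y_v\|\le\Gamma$, and that $y_v$ averages to $e_v$ over the informed agents.

Let $0\le j\le3$. By Lemma 5 and $Z_k\le\lambda r_k$, the $j$th derivative of term $k\ge1$ of $P^y$ is at most $C\kappa\lambda^22^kZ_k^{1-j}/\Gamma$. For $k=0$ it is at most $C\kappa\lambda^{3-j}$. Moreover, $Z_k\le1$ and

$$
\frac{\lambda^2}\Gamma\sum_k\frac{2^k}{Z_k^2}\le\sum_k2^{-k/3}+\frac{\lambda^22^{h+1}}{\Gamma Z^2}\le C .
$$

Therefore

$$
\|\nabla^jP^y\|\le C\kappa,\qquad 0\le j\le3. \tag{11}
$$

**Other agents.** Let $\varpi(x)=\int_0^{\|x\|}\upsilon(t)\,dt$. Here $\upsilon$ is smooth, concave and nondecreasing, equals $t$ on $[0,1]$, and is constant on $[2,\infty)$. Then $0\preceq\nabla^2\varpi\preceq I$, and the first and third derivatives of $\varpi$ are bounded independently of the dimension.

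Let $x_{(k)}$ collect all variables of height $k$. Each remaining agent has the noiseless loss

$$
12b\,\varpi(z-z_*)+\sum_{k=0}^h\mu_kR_k^2\,\varpi(x_{(k)}/R_k),\qquad \mu_k=\frac g{100\lambda r_k},\qquad R_k=\frac b{(k+1)\mu_k}. \tag{12}
$$

Here $z_*=\eta b/((1-\eta)c_0)$ and $c_0=12b(1-12\alpha b)^{2\nu}$. Note that $c_0\ge6b$ and $z_*\le1/3$.

The terms of (12) involve disjoint variables, and $\mu_k\le b/r_k$. So its first three derivatives are at most $Cb$. By (11), the same is true of (10). In both cases $f_i(0)-\inf f_i\le Cb$. For small $b$, fine-tuning does not increase $f_i$, so $F(0)-\inf F\le Cb$. Assumptions 1–3 therefore hold.

### F.2 The Meta-Gradient Is Large

**Lemma 8.** If $t_{\rm root}(x/\lambda)\le0.8$, then $\|\nabla F(x,z)\|\ge2\sqrt\epsilon$ for every $z$.

*Proof.* Fine-tuning acts separately on the terms of (12). Consider a term $f=\mu R^2\varpi(\cdot/R)$ with $\mu\le12b$, so that $(1-\alpha\mu)^{2\nu}\ge1/2$.

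Inside the ball of radius $R$, its meta-gradient at $u$ is $\mu(1-\alpha\mu)^{2\nu}u$. Outside the ball, the meta-gradient has norm at least $\mu R/2$. To see this, note that each gradient step retains at least a fraction $1-\alpha\mu$ of $\|\nabla f\|$, and each matrix in (2) has least singular value at least $1-\alpha\mu$.

*Step 1: the losses without $P^y$.* Let $\Phi(z)$ be the value of $\partial_zF$ when $P^y$ is deleted. The meta-derivative $m_H(z)$ of $bH$ lies in $[0,b]$ and equals $b$ for $z\ge-1/2$.

If $|z-z_*|>1$, then $|\Phi|\ge6b(1-\eta)-\eta b\ge b$. Otherwise,

$$
\Phi(z)=(1-\eta)c_0z-\eta\,(b-m_H(z)).
$$

The second term vanishes for $z\ge0$, and it never opposes the first for $z<0$. Thus $|\Phi(z)|\ge b\min\{|z|,1\}$ for all $z$.

*Step 2: an exact formula.* Let $|z|<3Z$. By (11), an informed agent's first step decreases $z$ by an amount in $[9Z,11Z]$, for small $\kappa$. All later iterates have last coordinate in $(-1,-2Z)$, where the loss is exactly $bz$. Hence

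$$
F_i(x,z)=b\big(z-\alpha\nu b-\alpha\,\partial_zP^y(x,z)\big). \tag{13}
$$

*Step 3: the case $|z|\ge\lambda$.* Since $\partial_z^2P^y(x,0)=0$, equations (11) and (13) give

$$
|\partial_zF-\Phi|\le C\alpha b\kappa|z|\le b|z|/2\qquad\text{for }|z|<3Z .
$$

For $|z|\ge3Z$, apply the recursions (7) to $bH$, treating $\nabla P^y$ and $\nabla^2P^y$ as deterministic errors of size $C\kappa$. This gives $|\partial_zF-\Phi|\le C'\kappa$ with $C'$ independent of $\kappa$. That is at most $bZ$ for small $\kappa$. In both ranges, $|\partial_zF|\ge b\lambda/2\ge g$.

*Step 4: the case $|z|<\lambda$.* Here $\partial_zP^y=(\kappa\lambda^2/\Gamma)V^y(x/\lambda)$. By (13) and the averaging condition, the informed agents contribute exactly $-g\,(\nabla V)(x/\lambda)$ to $\nabla_xF$.

Suppose $\|x_{(k)}\|>R_k$ for some $k$. Lemma 5 gives $\|\nabla V\|\le C2^{h/3}$, so

$$
\|\nabla F\|\ge\frac b{6(h+1)}-Cg2^{h/3}.
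$$

Since $2^h\le C'/\epsilon$, this is at least $g$ for small $\epsilon$.

Otherwise, for every node $u$ of height $k$,

$$
\nabla_{x_u}F=-g\Big[(\nabla_{x_u}V)(x/\lambda)-\hat\mu_k\frac{x_u}{\lambda r_k}\Big],\qquad \hat\mu_k=\frac{(1-\eta)(1-\alpha\mu_k)^{2\nu}}{100}\in\Big[\frac1{600},\frac1{100}\Big].
$$

Lemma 6 gives $\|\nabla F\|\ge g/800=2\sqrt\epsilon$. ∎

### F.3 Hiding the Directions

Draw the $e_v$ independently and uniformly from $\{\pm(nm)^{-1/2}\}^{nm}$. Split each block into $n$ chunks of $m$ coordinates. Let $e_{v,a}$ equal $e_v$ on chunk $a$ and zero elsewhere. Let $v_1<\dots<v_{2^h}$ be the leaves.

We divide a run into at most $2^h$ phases, specified in F.4 and F.5. In the *truncated run*, calls in phase $j$ are answered using the $v_j$-truncations of the $W_k$. The same budgets are enforced, and the output counts as one more query. The phases will have the following property.

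> **(P)** In the truncated run, each query in phase $j$ is determined by randomness independent of the $e_u$, by the vectors $e_u$ with $u<v_j$, and by at most $n/2$ adaptively revealed chunks of $e_{v_j}$.

Condition on this information. The unrevealed signs remain independent and uniform. For $u\ge v_j$, the revealed chunks contribute at most $1/\sqrt2<0.71$ to $t_u(x/\lambda)$, because $\|\pi\|\le1$. By Hoeffding's inequality, the remaining coordinates contribute at least $0.04$ with probability at most $e^{-nm/1250}$.

Take a union bound over nodes, phases, agents and query indices. For a suitable $m$ with $nm=O(n+\log(NQ/\epsilon))$, with probability at least $3/4$ the point $x/\lambda$ is $v_j$-tame for every query $(x,z)$ in every phase $j$. On this event, Lemma 7 shows that the true and truncated runs coincide.

If the output is also produced within the $2^h$ phases, then it has $t_{\rm root}<3/4$. Lemma 8 then gives $\|\nabla F\|^2\ge4\epsilon$.

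So it suffices to verify (P), and to show that the truncated run finishes within the $2^h$ phases with probability at least $3/4$. In that case $\mathbb E\|\nabla F\|^2\ge2\epsilon$, and this inequality persists for some fixed choice of the $e_v$. We will always have $n\le C'/\epsilon$, which gives the stated dimension.

### F.4 Rounds

Take an integer $n$ with $2\le n\le\min\{2N/3,c'/\epsilon\}$, and let $\Gamma=\sqrt n$. Use $n\lfloor2N/(3n)\rfloor$ informed agents, split equally into $n$ types. Their fraction lies in $[\frac13,\frac23]$. Type $a$ has signals $y_v=n\,e_{v,a}$ and no noise. These signals have norm $\Gamma$ and average to $e_v$.

Let a phase consist of $K_0=\max\{1,\lfloor n/(2S)\rfloor\}$ consecutive rounds. By Lemma 7, the answers to an agent of type $a$ in phase $j$ involve only chunk $a$ of $e_{v_j}$, and no later vector.

If $S\le n/2$, at most $n/2$ agents take part in a phase. If $S>n/2$, a phase is a single round, so each agent's queries depend on at most its own chunk of $e_{v_j}$. In both cases (P) holds.

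If $K\le(2^h-1)K_0$, we can assign the output to the last phase. Every successful protocol therefore needs

$$
K>(2^h-1)K_0\ge\frac{c'}{\sqrt n\,\epsilon}\max\Big\{1,\frac nS\Big\}.
$$

Taking the better of $n=2$ and the largest admissible $n$ proves the round bound.

### F.5 Oracle Calls

Take $\Gamma=1$, so that $\lambda\asymp\sqrt\epsilon$ and $2^h\asymp1/\epsilon$. Let $\lfloor2N/3\rfloor$ agents be informed, each with expected loss (10) for $y_v=e_v$.

A sample consists of a uniform chunk index $a$ and independent Bernoulli variables $X_v$ of mean $\theta$, one for each leaf. Its loss is (10) with

$$
y_v=\theta^{-1}X_v\,n\,e_{v,a}.
$$

The sample loss is unbiased, because (10) is affine in $y$ and $\mathbb Ey_v=e_v$.

Only the term $k=0$ is random, and $\|y_v\|_{L^r}=\sqrt n\,\theta^{1/r-1}$. By Lemma 5, the gradient noise in $L^p$ and the Hessian noise in $L^q$ are at most

$$
C\kappa\lambda^2\sqrt n\,\theta^{-1/p'}\qquad\text{and}\qquad C\kappa\lambda\sqrt n\,\theta^{-1/q'},
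$$

respectively. Choose $n=2$ and $\theta=\lambda^{s_*}$. Since $s_*\le2p'$ and $s_*\le q'$, both bounds are at most $C\kappa$, and Assumption 4 holds.

When $p=q=2$, choose instead $\theta=1$ and $n=\lfloor\lambda^{-2}\rfloor$. Lemma 5 with $r=\infty$ then bounds both noises by $C\kappa$ for every sample. With either choice, $n/\theta\asymp\epsilon^{-s_*/2}$.

Order all calls sequentially. A call in phase $j$ is a *hit* if it is made by an informed agent, is the first call of this phase on its sample, and that sample has $X_{v_j}=1$. End the phase immediately after $\lfloor n/2\rfloor$ hits, and stop the truncated run if the last phase ends. Only hits reveal new chunks of $e_{v_j}$, at most one each, so (P) holds.

Answers in earlier phases do not involve $X_{v_j}$. Each call is therefore a hit with conditional probability at most $\theta$. Suppose that

$$
Q\le\frac{2^h\lfloor n/2\rfloor}{4\theta}\asymp\epsilon^{-1-s_*/2}.
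$$

By Markov's inequality, all $2^h$ phases end with probability at most $1/4$. Section F.3 now gives the oracle bound. ∎
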